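\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[square,numbers]{natbib}

\newcommand{\algo}{\textsc{MisLid}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\uns}{\mathrm{uns}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Analysis Of Fixed-Confidence Top-$m$ Identification\\ In Misspecified Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of \algo, the algorithm of R\'eda, Tirinzoni and Degenne for fixed-confidence Top-$m$ identification in misspecified linear bandits. We give a short proof of their bound, by showing that the expected stopping time itself satisfies the inequality which defines the bound. Optional stopping and Jensen's inequality replace the covering argument and three of the five concentration events of the original analysis. We also show that the theorem needs a correction: the published exploration bonuses can be too small, and on a three-armed instance they make the algorithm asymptotically suboptimal. Our proof applies to the published bonuses whenever they are valid confidence bounds, which includes all linear instances, and to corrected bonuses on every instance.
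\end{abstract}

\section{Introduction}

In fixed-confidence Top-$m$ identification, a learner samples $K$ arms sequentially until it can name the $m$ best ones with error probability at most $\delta$. When the vector of means $\mu$ is within $\varepsilon$ of a linear function of $d$-dimensional features, one hopes to pay for $d$ rather than $K$ if $\varepsilon$ is small, and to remain optimal if it is not.

R\'eda, Tirinzoni and Degenne~\cite{reda2021} designed \algo for that purpose. Their main result (Theorem~2 in that paper) is that its stopping time satisfies $\E_\mu[\tau_\delta]\le T_0(\delta)+2$. Here $T_0(\delta)$ is the time at which $tH_\mu$, with $H_\mu$ the inverse complexity of the instance, overtakes the stopping threshold $\beta_{t,\delta}$ plus an error of order
\begin{equation}\label{eq:original}
\min\{tK^2\varepsilon^2+d\sqrt t\,\ell_t,\ \sqrt{Kt}\,\ell_t\}
+\sqrt t\log K
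+\sqrt{\min\{tK^2\varepsilon^2+d\ell_t,\ K\ell_t\}\log(1/\delta)}\,,
\end{equation}
where $\ell_t\asymp\log t$. The proof proceeds in ten steps under the intersection of five concentration events. It relies on an orthogonal parametrization of the model and on a covering of the set of all models.

\textbf{Contributions.}
(1) We prove the bound by a shorter route (Theorem~\ref{th:main}). We analyze the algorithm at its stopping time and in expectation. The randomness of the sampling then needs no tail bound, and the only concentration inequality we use is the usual self-normalized one.
(2) We show that the theorem is false as printed for some instances with $\varepsilon>0$ (Proposition~\ref{prop:counter}), because the bonuses do not always bound the estimation error. Some correction is therefore unavoidable.
(3) We give one which preserves the bound: a bonus is raised to the squared width of a confidence set whenever it is below that value. The algorithm is unchanged when $\varepsilon=0$ and when $\varepsilon$ is large.

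\textbf{Related work.}
The closest work is~\cite{reda2021}, and we know of no other proof of its theorem. The complexity $H_\mu$ and the form of the stopping rule come from~\cite{garivier2016}. The combination of optimism, regret and best response, which we keep, is due to~\cite{degenne2019}. It was adapted to linear bandits in~\cite{degenne2020} and presented in a modular way in~\cite{tirinzoni2022}. The use of sampling instead of tracking in~\cite{reda2021} follows~\cite{tirinzoni2020}. Existing analyses of these identification algorithms fix a horizon and argue under a good event. Taking expectations at the stopping time is instead the classical method of sequential testing~\cite{wald1944,naghshvar2013}. That least squares can amplify misspecification is well known, as is the role of optimal designs in that setting~\cite{lattimore2020}. Our correction uses confidence widths in the sense of~\cite{russo2013}. To sum them we keep only some rounds in the design matrix, an idea close to the data selection of~\cite{zhang2023}.

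\section{Setting}\label{sec:setting}

Let $1\le m<K$. Pulling arm $k_s\in[K]$ at round $s$ returns $\mu^{k_s}$ plus an independent standard Gaussian noise. The features $\phi_1,\dots,\phi_K$ span $\R^d$ and form the rows of a matrix $A$. We set $L:=\max_k\norm{\phi_k}_2$. The mean vector belongs to the compact convex set
\[
\cM:=\{A\theta+\eta \mid \theta\in\R^d,\ \norm{\eta}_\infty\le\varepsilon,\ \norm{A\theta+\eta}_\infty\le M\},
\]
and has a unique set of $m$ best arms. We write $N_t^k$ for the number of pulls of arm $k$ up to time $t$, $V_t:=\sum_{s\le t}\phi_{k_s}\phi_{k_s}^\top$, $\Delta_K$ for the simplex and $e_k$ for its vertices. For weights $w\in\R_+^K$, let $\norm{x}_w^2:=\sum_kw^k(x^k)^2$. For a matrix $V$, let $\norm{x}_V^2:=x^\top Vx$.

For $\nu\in\cM$, let $S(\nu)$ be its $m$ best arms, with ties broken by a fixed rule. Define the set of alternatives to $\nu$ and the distance to that set by\footnote{In~\cite{reda2021} the set of alternatives is described with strict inequalities. When $\nu$ has a unique Top-$m$ set, $\Lambda(\nu)$ is the closure of that set (move $\lambda$ slightly towards $-\nu$), so the distances agree.}
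\[
\Lambda(\nu):=\{\lambda\in\cM\mid \exists i\notin S(\nu)\ \exists j\in S(\nu),\ \lambda^i\ge\lambda^j\},
\qquad
D(\nu,w):=\min_{\lambda\in\Lambda(\nu)}\norm{\nu-\lambda}_w .
\]
The inverse complexity is $H_\mu:=\frac12\max_{\omega\in\Delta_K}D(\mu,\omega)^2\in(0,2M^2]$.

Throughout, $\ell_t:=1+\log t$, the letter $C$ denotes constants which depend only on $M$ and $L$, and $x\lesssim y$ means $x\le Cy$. For $x\ge1$, $\overline W(x)\in[x,2x]$ is the solution $y\ge1$ of $y-\log y=x$.

\section{The \algo algorithm}

We recall the algorithm and correct its bonuses in Section~\ref{sub:algo}, then state the bound in Section~\ref{sub:bound}.

\subsection{Algorithm}\label{sub:algo}

\textbf{Initialization and estimation.}
The first $t_0$ arms are deterministic and ensure $V_{t_0}\succeq2L^2I_d$, which forces $t_0\ge2$. For $t\ge t_0$, the estimate $\tilde\mu_t$ minimizes $\norm{\lambda-\widehat\mu_t}_{N_t}$ over $\lambda\in\cM$, where $\widehat\mu_t$ is the vector of empirical means.

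\textbf{Stopping rule.}
The number of samples is $\tau_\delta:=\inf\{t\ge t_0\mid D(\tilde\mu_t,N_t)^2>2\beta_{t,\delta}\}$. The threshold $\beta_{t,\delta}$ is the minimum of
\begin{align*}
\beta^\uns_{t,\delta}&:=2K\,\overline W\Big(\tfrac1{2K}\log\tfrac{2e}{\delta}+\tfrac12\log(8eK\log t)\Big)
\qquad\text{and}\qquad
\beta^\lin_{t,\delta}:=\tfrac12\big(4\varepsilon\sqrt t+\sqrt{2h_t}\big)^2,\\
\text{where}\quad h_t&:=1+\log\tfrac1\delta+\Big(1+\tfrac1{\log(1/\delta)}\Big)\tfrac d2\log\Big(1+\tfrac t{2d}\log\tfrac1\delta\Big).
\end{align*}
It is increasing and concave in $t\ge2$. Indeed $\overline W$ and $h$ are increasing and concave, and $\beta^\lin_{t,\delta}=8\varepsilon^2t+4\varepsilon\sqrt{2th_t}+h_t$, where the middle term is a geometric mean of concave functions.

\textbf{Sampling rule.}
At round $s>t_0$, an online learner proposes $\omega_s\in\Delta_K$ and the arm $k_s$ is drawn from $\omega_s$. Let $\lambda_s\in\Lambda(\tilde\mu_{s-1})$ attain $D(\tilde\mu_{s-1},\omega_s)$. Given bonuses $\gamma_{s-1}^k\in[0,4M^2]$ computed from the past, the learner receives the gain
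\[
g_s(\omega):=\sum_{k\in[K]}\omega^k\Big(|\tilde\mu_{s-1}^k-\lambda_s^k|+\sqrt{\gamma_{s-1}^k}\Big)^2\in[0,16M^2].
\]
We allow any learner whose regret on such gains after $t$ rounds is at most $R\sqrt t$, for some $R$. For AdaHedge, $R\lesssim\log K$~\cite{derooij2014}.

\textbf{Optimistic gains.}
The bonuses published in~\cite{reda2021} are $\gamma=c$, where
\[
c_t^k:=\min\Big\{8(LK+1)^2\varepsilon^2+b_t\norm{\phi_k}^2_{V_t^{-1}},\ \frac{a_t}{N_t^k},\ 4M^2\Big\},
\]
with $a_t:=2\beta^\uns_{t^2,1/(5t^6)}$ and $b_t:=4\log(5t^4)+4d\log(1+t^2/(2d))$.
They are meant to bound $(\tilde\mu_t^k-\mu^k)^2$. This rests on Lemma~5 of~\cite{reda2021}, according to which the residual of a weighted least-squares fit of $\mu$ is at most $(LK+1)\varepsilon$ on every arm. That lemma is incorrect, since extrapolating to a rarely pulled arm can amplify $\varepsilon$ by an arbitrary factor. The error affects the theorem itself.

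\begin{proposition}\label{prop:counter}
There is an instance with $K=3$, $d=2$ and $m=L=\varepsilon=1$ on which \algo, run with the bonuses $c$ and the Exponential Weights learner, satisfies
$\liminf_{\delta\to0}\E_\mu[\tau_\delta]/\log(1/\delta)>1/H_\mu$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Since~\eqref{eq:original} implies a limit of at most $1/H_\mu$, the bonuses have to be modified. We define a radius, the corresponding widths, and the corrected bonuses:
\begin{gather*}
F_t:=\min\{a_t,\ b_t+4\varepsilon\sqrt{ta_t}\},\qquad
r_t^k:=\max\{|\lambda^k-\tilde\mu_t^k| \mid \lambda\in\cM,\ \norm{\lambda-\tilde\mu_t}_{N_t}^2\le F_t\},\\
\bar c_t^k:=\max\{c_t^k,\ (r_t^k)^2\}.
\end{gather*}
We always have $(r_t^k)^2\le\min\{F_t/N_t^k,4M^2\}$. If $\varepsilon=0$, the Cauchy--Schwarz inequality also gives $(r_t^k)^2\le b_t\norm{\phi_k}^2_{V_t^{-1}}$. Hence $\bar c=c$ when $\varepsilon=0$, and when $2(LK+1)^2\varepsilon^2\ge M^2$. The next definition lets us treat $c$ and $\bar c$ together.

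\begin{definition}[Admissible bonuses]
Bonuses $\gamma$ are admissible on $\mu$ if $0\le\gamma\le\bar c$ and the events $O_t:=\{\forall k,\ (\tilde\mu_t^k-\mu^k)^2\le\gamma_t^k\}$ satisfy $\sum_{t\ge t_0}\Prob_\mu(O_t^c)\le1$.
\end{definition}

In particular, $c$ is admissible on every instance where it has the confidence property on which the original proof relies.

\subsection{Sample complexity}\label{sub:bound}

\begin{theorem}\label{th:main}
The bonuses $\bar c$ are admissible on every instance. For any admissible bonuses and any $\delta\in(0,1)$, \algo satisfies $\E_\mu[\tau_\delta]\le T_0(\delta)$, where $T_0(\delta)$ is the largest real $t\ge t_0$ such that
\begin{equation}\label{eq:main}
\begin{split}
(t-t_0)H_\mu\le\beta_{t,\delta}+R\sqrt t+C\min\Big\{&tK^2\varepsilon^2+d\sqrt t\,\ell_t+K\varepsilon\sqrt{t\beta_{t,\delta}}\,,\\
&\sqrt{Kt\,\ell_t\,(\ell_t+K\log(K\ell_t))}\Big\}.
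\end{split}
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:concentration} and~\ref{app:proof}. The second entry of the minimum is sublinear in $t$, and $\beta^\uns_{t,\delta}$ equals $\log(1/\delta)$ up to iterated logarithms. So $T_0(\delta)$ is finite and $\limsup_{\delta\to0}T_0(\delta)/\log(1/\delta)\le1/H_\mu$. When $\varepsilon=0$, the first entry does not depend on $K$.

\textbf{Recovering the original statement.}
The $\mathcal O$ notation of~\cite{reda2021} is not made precise there, and we read it as $t\to\infty$ on a fixed instance. The term $t_0H_\mu$ is then a constant, and $R\sqrt t$ is the middle term of~\eqref{eq:original}. The second entry of our minimum is $\lesssim\sqrt{Kt}\,\ell_t$ once $\ell_t\ge K\log(K\ell_t)$.\footnote{The term $K\log(K\ell_t)$ comes from $a_t$. It is also present in the last inequality of the original proof, before that inequality is put in $\mathcal O$ form.} If $\varepsilon>0$, the first minimum in~\eqref{eq:original} is eventually $\sqrt{Kt}\,\ell_t$. If $\varepsilon=0$, our first entry is $d\sqrt t\,\ell_t$. In both cases our error is at most of order~\eqref{eq:original}, for every $\delta$.

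The dependence on $\varepsilon$ is also recovered at every finite $t$. For $\delta\le1/2$ we have $\beta^\lin_{t,\delta}\lesssim t\varepsilon^2+d\ell_t+\log(1/\delta)$. Our first entry is then $\lesssim tK^2\varepsilon^2+d\sqrt t\,\ell_t+\sqrt{tK^2\varepsilon^2\log(1/\delta)}$, which is at most the sum of the ``linear'' entries of~\eqref{eq:original}.

\textbf{Working at the stopping time.}
The proof bounds the expected total gain of the learner from both sides. By optimism and the regret bound, it is at least about $2H_\mu\E[\tau_\delta]$. Since $\lambda_s$ is a best response and the algorithm has not stopped earlier, it is at most about $2\E[\beta_{\tau_\delta,\delta}]$. All error terms are bounded by concave functions of time, so Jensen's inequality gives~\eqref{eq:main} at $t=\E[\tau_\delta]$.

\section{Discussion}

The main saving is in the passage from the weights $\omega_s$ to the arms actually pulled. Under a good event, this takes two martingale bounds for the bonuses and a third one that is uniform over $\cM$. In expectation, it takes the tower property and one variance computation. This is also sharper: the martingale terms add $\sqrt t$ to the sum of the bonuses in~\cite{reda2021}, and hence an error of order $t^{3/4}$ to the last inequality there, which does not arise here.

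The correction has a computational cost, since each width $r_t^k$ is the value of two convex programs. It does not change the stopping rule. The $\delta$-correctness of that rule is a separate result of~\cite{reda2021}, which we neither use nor re-examine.

\appendix

\section{Concentration results}\label{app:concentration}

The sampling rule does not depend on $\delta$, and we let it run forever. We use three classical facts.

\begin{itemize}
\item[(F1)] \emph{Self-normalized bound}~\cite[Theorem~1]{abbasi2011}. Let $(x_s)$ be predictable vectors and $(z_s)$ conditionally standard Gaussian noises. Fix $U_0\succ0$ and let $U_t:=U_0+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\rho$,
$\norm{\sum_{s\le t}z_sx_s}^2_{U_t^{-1}}\le2\log(1/\rho)+\log(\det U_t/\det U_0)$ for all $t$.
\item[(F2)] \emph{Elliptic potential}~\cite[Lemma~11]{abbasi2011}. With $U_t$ as above, if $x_s\in\R^d$ and $\norm{x_s}_{U_0^{-1}}\le1$ for all $s$, then $\sum_{s\le t}\norm{x_s}^2_{U_{s-1}^{-1}}\le2d\log(1+t/d)$.
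\item[(F3)] \emph{Optimal design}~\cite{kiefer1960}. If $\psi_1,\dots,\psi_K$ span $\R^p$, there is $\pi\in\Delta_K$ such that $V_\pi:=\sum_k\pi^k\psi_k\psi_k^\top$ satisfies $\max_k\norm{\psi_k}^2_{V_\pi^{-1}}=p$. Change basis so that $V_\pi=I_p$. Then any $p$-dimensional subspace of $\R^K$ is the range of a matrix $\Psi$ whose rows satisfy $\norm{\psi_k}_2^2\le p$, and such that $\norm{\theta}_2\le\norm{\Psi\theta}_\infty$ for all $\theta$.
\end{itemize}

\subsection{Concentration of the estimator}

\begin{lemma}\label{lem:confidence}
For $t\ge t_0$, the event $\cE_t:=\{\norm{\tilde\mu_t-\mu}^2_{N_t}\le F_t\}$ satisfies $\Prob(\cE_t^c)\le2/t^3$.
\end{lemma}

\begin{proof}
Let $\xi:=\widehat\mu_t-\mu$, and let $P$ be the orthogonal projection on the range of $A$. Unmarked norms, inner products and projections are those of the weights $N_t$.

Apply (F1) with $x_s=\phi_{k_s}$, $U_0=2L^2I_d\preceq V_t$ and $\rho=t^{-3}$. Since $V_t^{-1}\preceq2U_t^{-1}$, with probability at least $1-t^{-3}$,
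\[
\norm{P\xi}^2=\Big\lVert\sum_{s\le t}z_s\phi_{k_s}\Big\rVert^2_{V_t^{-1}}\le12\log t+2d\log\big(1+\tfrac t{2d}\big)\le b_t.
\]
Next we peel over the counts, as in~\cite{magureanu2014}. Apply (F1) with $x_s=e_{k_s}$ and $U_0=\mathrm{diag}(v)/K$, for each of the at most $(3\log t)^K$ vectors $v$ whose entries are powers of $2$ in $[1,t]$. One of them satisfies $v^k\le N_t^k<2v^k$ for every pulled arm. By a union bound, with probability at least $1-t^{-3}$,
\[
\norm{\xi}^2\le\big(1+\tfrac1K\big)\big(6\log t+2K\log(3\log t)+K\log(1+2K)\big)
\le12\log t+2K\log(9K\log t)\le a_t ,
\]
where we used $K\ge2$, $2\log y\le y$ and $\overline W(y)\ge y$.

Let $x:=\tilde\mu_t-\mu$. As $\tilde\mu_t$ is a projection on a convex set containing $\mu$, we have $\norm{x}^2\le\langle\xi,x\rangle$, hence $\norm{x}^2\le a_t$. Moreover $x=A\theta+\zeta$ with $\norm{\zeta}_\infty\le2\varepsilon$, so
\[
\norm{x}^2\le\langle P\xi,x\rangle+\langle\xi-P\xi,\zeta\rangle\le\tfrac12b_t+\tfrac12\norm{x}^2+2\varepsilon\sqrt{ta_t}\,.\qedhere
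\]
\end{proof}

On $\cE_t$ we have $|\tilde\mu_t^k-\mu^k|\le r_t^k$ for all $k$. Since $\sum_{t\ge2}2/t^3\le1$, the bonuses $\bar c$ are admissible. This is the first claim of Theorem~\ref{th:main}.

\subsection{Sum of the bonuses}

Define the following functions, which are increasing, concave and at least $1$ on $[1,\infty)$:
\[
B_t^\lin:=tK^2\varepsilon^2+d^2\ell_t^2,\qquad B_t^\uns:=K\ell_t\big(\ell_t+K\log(K\ell_t)\big).
\]

\begin{lemma}\label{lem:bonus}
On every trajectory and for all $t\ge t_0$, the quantity $F_t+\sum_{s=t_0+1}^t\bar c_{s-1}^{k_s}$ is $\lesssim B_t^\uns$. If $\varepsilon\le M$, it is also $\lesssim B_t^\lin$.
\end{lemma}

\begin{proof}
Note that $a_t\lesssim\ell_t+K\log(K\ell_t)$ and $b_t\lesssim d\ell_t$, and that $a_t$, $b_t$, $F_t$ are increasing. Since $\bar c_s^k\le\min\{a_s/N_s^k,4M^2\}$, each arm contributes at most $4M^2+a_t\ell_t$ to the sum. This gives the first bound.

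For the second, $a_t\lesssim\ell_t$ if $\ell_t\ge K^2$, and $a_t\lesssim K^2$ otherwise. In both cases $F_t\lesssim d\ell_t+K\varepsilon\sqrt t$, so $d\ell_tF_t\lesssim B_t^\lin$. By (F2) with $U_0=V_{t_0}$, we have $\sum_sc_{s-1}^{k_s}\lesssim tK^2\varepsilon^2+b_td\ell_t\lesssim B_t^\lin$. It remains to sum the squared widths when $\varepsilon>0$.

Let $J$ be the set of rounds $s\in(t_0,t]$ with $N_{s-1}^{k_s}<F_t/(K\varepsilon^2)$. Any other round has $(r_{s-1}^{k_s})^2\le K\varepsilon^2$. Counting arm by arm, $\varepsilon^2|J|\le F_t+K\varepsilon^2$. Take $\Psi$ from (F3) for the range of $A$, and set $U_s:=dI_d+\sum_{j\in J,\,j\le s}\psi_{k_j}\psi_{k_j}^\top$. For $s\in J$, let $x=\lambda-\tilde\mu_{s-1}$ attain the width $r_{s-1}^{k_s}$. Write $x=\Psi\theta+\zeta$ with $\norm{\zeta}_\infty\le2\varepsilon$, so that $\norm{\theta}_2\le4M$. Then
\[
\norm{\theta}^2_{U_{s-1}}\le16dM^2+2\norm{x}^2_{N_{s-1}}+8\varepsilon^2|J|\lesssim d+F_t+K\varepsilon^2,
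\qquad
(r_{s-1}^{k_s})^2\le8\varepsilon^2+2\norm{\psi_{k_s}}^2_{U_{s-1}^{-1}}\norm{\theta}^2_{U_{s-1}}.
\]
By (F2), the sum over $J$ is $\lesssim t\varepsilon^2+d\ell_t(d+F_t+K\varepsilon^2)$. This is $\lesssim B_t^\lin$ because $d\ell_t\le Kt$.
\end{proof}

\subsection{Fluctuations of the sampling}

\begin{lemma}\label{lem:sampling}
Let $T\ge t_0$ be a bounded stopping time, $W:=\sum_{s=t_0+1}^T\omega_s$ and $N:=\sum_{s=t_0+1}^Te_{k_s}$. For a subspace $\mathcal U\subseteq\R^K$ of dimension at most $p$, the variable $Z:=\max\{(W-N)^\top u\mid u\in\mathcal U,\ \norm{u}_\infty\le1\}$ satisfies $\E[Z]\le\sqrt{p\,\E[T]}$.
\end{lemma}

\begin{proof}
With $\Psi$ from (F3), $Z\le\norm{\Psi^\top(W-N)}_2$. The vector $\Psi^\top(W-N)$ is a stopped martingale. Its increments $\E_{k\sim\omega_s}[\psi_k]-\psi_{k_s}$ have conditional second moment at most $p$, so $\E[Z^2]\le p\,\E[T]$.
\end{proof}

\section{Sample complexity analysis}\label{app:proof}

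Two models with different answers are alternatives to each other. This observation is used in~\cite{reda2021}, and we need it in the following form.

\begin{lemma}\label{lem:exchange}
For $\nu,\nu'\in\cM$ and $\lambda\in\Lambda(\nu)$, there exists $\lambda'\in\Lambda(\nu')$ such that $|\nu'-\lambda'|\le|\nu-\lambda|+|\nu-\nu'|$ coordinatewise. In particular, $D(\nu',w)\le D(\nu,w)+\norm{\nu-\nu'}_w$ for all $w\in\R_+^K$.
\end{lemma}

\begin{proof}
Take $\lambda'=\lambda$ if $S(\nu)=S(\nu')$, and $\lambda'=\nu$ otherwise.
\end{proof}

We now prove Theorem~\ref{th:main}. Fix an integer $n\ge t_0$, and let $T:=\min\{\tau_\delta,n\}$ and $t:=\E[T]$. It suffices to show that $t$ satisfies~\eqref{eq:main}, since we can then let $n\to\infty$ by monotone convergence.

We treat the two entries of the minimum together, by letting $(B,p,\varepsilon')$ be either $(B^\lin,d^2,\varepsilon)$ or $(B^\uns,K,0)$. In the first case we may assume $\varepsilon\le M$, for otherwise $tH_\mu\le2tK^2\varepsilon^2$ and there is nothing to prove. Unless specified, sums run over $t_0<s\le T$. The vectors $W$ and $N$ are those of Lemma~\ref{lem:sampling}, $\beta_t$ stands for $\beta_{t,\delta}$, and $\rms{Y}:=\E[Y^2]^{1/2}$. We bound $G:=\E[\sum_sg_s(\omega_s)]$ from below and from above.

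\paragraph{Step 1. From $H_\mu$ to the gains.}
Let $\omega^\star$ attain $H_\mu$. On $O_{s-1}$, Lemma~\ref{lem:exchange} gives $\lambda'\in\Lambda(\mu)$ with $|\mu-\lambda'|\le|\tilde\mu_{s-1}-\lambda_s|+\sqrt{\gamma_{s-1}}$. Hence $g_s(\omega^\star)\ge D(\mu,\omega^\star)^2=2H_\mu$. By admissibility and the regret bound,
\begin{equation}\label{eq:lower}
G\ge2H_\mu(t-t_0-1)-R\sqrt t .
\end{equation}

\paragraph{Step 2. From the gains to $W$.}
By the choice of $\lambda_s$, then Lemma~\ref{lem:exchange},
\[
\sqrt{g_s(\omega_s)}\le D(\tilde\mu_{s-1},\omega_s)+\sqrt{\omega_s^\top\gamma_{s-1}}
\le D(\mu,\omega_s)+2\sqrt{\omega_s^\top\gamma_{s-1}}+2M\mathbf 1\{O_{s-1}^c\}.
\]
A sum of minima is at most the minimum of the sum, so $\sum_sD(\mu,\omega_s)^2\le D(\mu,W)^2$. The event $\{s\le T\}$ is known before $k_s$ is drawn. By the tower property, Lemma~\ref{lem:bonus} and Jensen's inequality,
\[
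\E\Big[\sum_s\omega_s^\top\gamma_{s-1}\Big]=\E\Big[\sum_s\gamma_{s-1}^{k_s}\Big]\lesssim\E[B_T]\le B_t .
\]
Minkowski's inequality for the norm $(Y_s)\mapsto\E[\sum_sY_s^2]^{1/2}$ now yields
\begin{equation}\label{eq:gains}
\sqrt G\le\rms{D(\mu,W)}+C\sqrt{B_t}.
\end{equation}

\paragraph{Step 3. From $W$ to $N$.}
Let $\lambda$ attain $D(\mu,N)$. We can write $\mu-\lambda=v+\zeta$, where $\norm{\zeta}_\infty\le2\varepsilon'$, $\norm{v}_\infty\le4M$, and the coordinatewise square of $v$ lies in a fixed subspace $\mathcal U$ of dimension at most $p$. In the unstructured case, take $\zeta=0$ and $\mathcal U=\R^K$. In the linear case, take $v$ in the range of $A$, and let $\mathcal U$ be spanned by the coordinatewise products of two columns of $A$. Then $\norm{v}_W^2\le\norm{v}_N^2+16M^2Z$, while $\norm{\zeta}_W$ and $\norm{\zeta}_N$ are at most $2\varepsilon'\sqrt T$. Therefore
\[
D(\mu,W)\le2\varepsilon'\sqrt T+\sqrt{\big(D(\mu,N)+2\varepsilon'\sqrt T\big)^2+16M^2Z}\,.
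\]
Taking $L^2$ norms, with Lemma~\ref{lem:sampling} and $\varepsilon'^2t\le B_t$,
\begin{equation}\label{eq:sampling}
\rms{D(\mu,W)}\le2\sqrt{B_t}+\sqrt{\big(\rms{D(\mu,N)}+2\sqrt{B_t}\big)^2+16M^2\sqrt{pt}}\,.
\end{equation}

\paragraph{Step 4. From $N$ to the threshold.}
If $T=t_0$ then $D(\mu,N)=0$. Otherwise $N\le N_{T-1}+e_{k_T}$, and the algorithm did not stop at time $T-1$. By Lemma~\ref{lem:exchange},
\[
D(\mu,N)\le2M+D(\mu,N_{T-1})\le2M+\sqrt{2\beta_T}+\norm{\tilde\mu_{T-1}-\mu}_{N_{T-1}}.
\]
The square of the last term is at most $F_T+4M^2\sum_{s=t_0}^\infty s\,\mathbf 1\{\cE_s^c\}$. This series has expectation at most $2$ by Lemma~\ref{lem:confidence}, and $F_T\lesssim B_T$ by Lemma~\ref{lem:bonus}. Since $\beta$ and $B$ are concave,
\begin{equation}\label{eq:stopping}
\rms{D(\mu,N)}\le\sqrt{2\beta_t}+C\sqrt{B_t}.
\end{equation}

\paragraph{Step 5. Conclusion.}
Combine \eqref{eq:lower}--\eqref{eq:stopping} with the inequality $(y+\sqrt{x^2+z})^2\le(x+2y)^2+2z$, valid for $x,y,z\ge0$. We obtain
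\[
(t-t_0)H_\mu\le\beta_t+R\sqrt t+C\big(\sqrt{\beta_tB_t}+B_t+\sqrt{pt}\big).
\]
It remains to bound the last bracket by the corresponding entry of~\eqref{eq:main}. As $tH_\mu\le2M^2t$, we may assume that $\beta_t\le2M^2t$ and that this entry is at most $t$.

In the unstructured case the entry is $\sqrt{tB_t}$. Then $p\le B_t\le t$, and all three terms are $\lesssim\sqrt{tB_t}$. In the linear case $d\ell_t\le\sqrt t$, so $B_t\le tK^2\varepsilon^2+d\sqrt t\,\ell_t$. Moreover $\sqrt{pt}=d\sqrt t$ and $\sqrt{\beta_tB_t}\lesssim K\varepsilon\sqrt{t\beta_t}+d\sqrt t\,\ell_t$. This proves Theorem~\ref{th:main}.\qed

\section{The published bonuses are not sufficient}\label{app:counter}

We prove Proposition~\ref{prop:counter}, which is not needed for Theorem~\ref{th:main}. Take $m=\varepsilon=1$, $M=5000$, and the features $(1,0)$, $(0,1)$, $(-21,-19)$ divided by $\sqrt{802}$, so that $L=1$. Then
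\[
\cM=\{\lambda\in[-M,M]^3\mid |21\lambda^1+19\lambda^2+\lambda^3|\le41\}.
\]
If only arms $1$ and $2$ are pulled, the deviation $\eta=(1,1,0)$ leaves a least-squares residual of $40$ on arm $3$, although $(LK+1)\varepsilon=4$. Consider the two models
\[
\mu:=(115,85,-4071),\qquad\mu':=(115,85,-4000).
\]
Arm $3$ is informative under $\mu$ but not under $\mu'$. We show that under $\mu$ the algorithm may mistake the model for $\mu'$ and abandon that arm. The learner plays $\omega_s^k\propto\exp(s^{-1/2}\sum_{t_0<j<s}g_j(e_k))$, which has regret $\mathcal O(\sqrt t)$.

\paragraph{Step 1. The complexity of $\mu$.}
Let $\omega=(0,40,1)/41$, $\lambda\in\Lambda(\mu)$ and $x=\lambda-\mu$. If $\lambda^2\ge\lambda^1$, then $40\lambda^2+\lambda^3\ge-41$, so $\norm{x}_\omega\ge\omega^\top x\ge630/41$. If $\lambda^3\ge\lambda^1$, then $19\lambda^2+22\lambda^3\ge-41$, so $19x^2+22x^3\ge87906$ and $\norm{x}_\omega>300$. Hence $2H_\mu\ge(630/41)^2>225$.

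\paragraph{Step 2. Best responses near $\mu'$.}
Let $Q:=\{\nu\mid\norm{\nu-\mu'}_\infty\le1/4\}\subseteq\cM$ and $\omega^\circ:=(1/2,1/2,0)$. For $\nu\in Q$, let $f(\nu):=(\nu^1-\nu^2)^2/4\in[217,233]$. The set $\Lambda(\nu)$ contains $(z,z,\nu^3)$ for all $z\in[99,101]$. On the other hand, any $\lambda\in\cM$ with $\lambda^3\ge\lambda^1$ satisfies $22\lambda^1+19\lambda^2\le41$. Thus $\min\{\lambda^1,\lambda^2\}\le1$ and $\norm{\nu-\lambda}_\omega^2\ge83^2\min\{\omega^1,\omega^2\}$. We deduce two properties.
\begin{itemize}
\item[(a)] $D(\nu,\omega^\circ)^2=f(\nu)$, and $D(\nu,\omega)^2<f(\nu)$ for $\omega\ne\omega^\circ$. Indeed, the midpoint $z$ of $\nu^1$ and $\nu^2$ costs $(1-\omega^3)f(\nu)$, and a nearby $z$ costs less unless $\omega^1=\omega^2$.
\item[(b)] If $\omega^3>0$ and $\omega$ is close enough to $\omega^\circ$, uniformly in $\nu\in Q$, the closest alternative is $(z,z,\nu^3)$, where $z$ is the $\omega$-weighted mean of $\nu^1$ and $\nu^2$.
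\end{itemize}

\paragraph{Step 3. Under $\mu'$, arm $3$ may be abandoned.}
Draw the rewards in advance, as one i.i.d.\ sequence per arm. By the law of large numbers and the full support of Gaussians, with positive probability all running means of each sequence stay within $1/4$ of their expectation. Given the sequences, the three rounds after the initialization pull all three arms with positive probability. We argue almost surely on the intersection of these events. There $\nu_s:=\tilde\mu_{s-1}=\widehat\mu_{s-1}\in Q$ for $s>t_0+3$, and sums below run over $t_0+3<s\le t$.

By Lemma~\ref{lem:bonus} and the strong law for bounded martingale increments, $\sum_s\omega_s^\top c_{s-1}=o(t)$. Hence $\sum_sg_s(\omega_s)\le\sum_sD(\nu_s,\omega_s)^2+o(t)$. Since $g_s(\omega^\circ)\ge f(\nu_s)$, the regret bound gives
\[
\sum_s\big(f(\nu_s)-D(\nu_s,\omega_s)^2\big)=o(t).
\]
By (a) and compactness, every neighborhood of $\omega^\circ$ contains $\omega_s$ in all but $o(t)$ rounds. So $N_t/t\to\omega^\circ$, the matrix $V_t/t$ has an invertible limit, and $\limsup_tc_t^3\le8(LK+1)^2\varepsilon^2=128$.

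By (b), $\sum_sg_s(e_3)\le128t+o(t)$, whereas $\sum_sg_s(\omega^\circ)\ge217t-o(t)$. Therefore $\omega_s^3\le e^{-88\sqrt s}$ for large $s$. By the conditional Borel--Cantelli lemma, arm $3$ is pulled finitely often. Thus, for some $n$, the event $\mathcal B$ that it is pulled at most $n$ times has positive probability under $\mu'$.

\paragraph{Step 4. From $\mu'$ to $\mu$.}
The event $\mathcal B$ is determined by the internal randomization, the rewards of arms $1$ and $2$, and the first $n$ rewards of arm $3$. Their joint laws under $\mu$ and $\mu'$ are equivalent, so $q:=\Prob_\mu(\mathcal B)>0$.

Under $\mu$, Lemma~\ref{lem:confidence} and the Borel--Cantelli lemma give $\norm{\tilde\mu_t-\mu}^2_{N_t}=o(t)$ almost surely. Since $\beta_{t,\delta}\ge\log(1/\delta)$, we have $\tau_\delta\to\infty$ as $\delta\to0$. Whenever $\tau_\delta$ is finite, Lemma~\ref{lem:exchange} yields
\[
2\log(1/\delta)\le D(\mu,N_{\tau_\delta})^2+o(\tau_\delta).
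\]
We always have $D(\mu,N_t)^2\le2tH_\mu$. On $\mathcal B$, the alternative $(100,100,-4000)$ gives $D(\mu,N_t)^2\le225t+71^2n$. By Fatou's lemma and Step~1,
\[
\liminf_{\delta\to0}\frac{\E_\mu[\tau_\delta]}{\log(1/\delta)}\ge\frac{1-q}{H_\mu}+\frac{2q}{225}>\frac1{H_\mu},
\]
which proves Proposition~\ref{prop:counter}.\qed

\end{document}
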